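# The empirical measure in Mallows distance in $\mathbb R^d$: a sharp transition for smooth densities with polynomial tails, with application to goodness-of-fit tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu$ be a distribution on $\mathbb R^d$ with a smooth positive density which is asymptotically homogeneous of degree $-d-\alpha$, where $\alpha>2$, and whose derivatives decay at the corresponding rates. The multivariate Student distributions are examples. We study the squared Mallows distance between $\mu$ and the empirical distribution of a sample of size $n$, centred at its mean. If $1/\alpha+1/d>1/4$, its fluctuations have order $n^{-1+2/\alpha}$, and the limit is a renormalised cost of transporting a Poisson process to its intensity. This covers every $\alpha>2$ when $d\le4$. If $1/\alpha+1/d<1/4$, the fluctuations have order $n^{-1/2-2/d+o(1)}$ and the limit is normal. On the critical curve we prove that the first normalisation fails, but do not identify the limit. In the first regime we also obtain the null distribution of a goodness-of-fit test for location-scale families.

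Running Title: Mallows distance for polynomial tails

Keywords: Empirical measure, goodness-of-fit, Mallows distance, Monge–Ampère equation, optimal matching, regular variation, Wasserstein distance.

Mathematics Subject Classification: Primary 62E20; Secondary 60F05; 60G70; 49Q22.

## 1 Introduction

The discrepancy between a sample and a proposed model can be measured by the cost of transporting one on to the other. To base a test on this cost, one needs to know how it fluctuates when the model is true.

**Definition 1.** *For distributions $\lambda$ and $\mu$ on $\mathbb R^d$ with finite second moments, the Mallows, or $L_2$-Wasserstein, distance is given by*
$$d_2^2(\lambda,\mu)=\inf \mathbb E|X-Y|^2,$$
*the infimum being over all couplings of $X\sim\mu$ and $Y\sim\lambda$.*

Let $X_1,\dots,X_n$ be independent with distribution $\mu$, let $\hat\mu_n$ be their empirical distribution, and put $S_n=nd_2^2(\hat\mu_n,\mu)$. On the line, $S_n$ is an integral of the squared quantile process. Samworth and Johnson (2005) used this to sort its limits into four regimes; see also del Barrio, Giné and Utzet (2005). In their fourth regime the tail has index $\alpha>2$ and the extreme observations dominate. However large $\alpha$ may be, $S_n$ then has non-Gaussian fluctuations of order $n^{2/\alpha}$, up to a slowly varying factor.

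For $d\ge2$ there is no quantile formula. Much is known about the size of $\mathbb ES_n$ (Fournier and Guillin (2015), Caglioti et al. (2024)). However, the central limit theorem of del Barrio and Loubes (2019) degenerates when the model is true, and the survey of del Barrio et al. (2025) lists the null limit as an open problem. For the uniform distribution on the flat torus, it has recently been found by Feng and Mordant (2026) when $d=2,3,4$ and by Feng (2026) when $d\ge5$. Tails play no part in that setting.

This paper asks what becomes of the fourth regime in $\mathbb R^d$. A rough calculation suggests the answer. About $m=nr^{-\alpha}$ observations lie at distance of order $r$ from the origin, and their spacing is $rm^{-1/d}$. Each should affect $S_n$ by the squared spacing, plus a long-range term of order $r^2m^{-1/2}$. Together they should therefore contribute a variance of order $r^4(m^{1-4/d}+1)$. The total is dominated by the largest radii precisely when $1/\alpha+1/d>1/4$. For smooth positive densities satisfying conditions (**A1**) and (**A2**) below, we prove the following.

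1. In Section 2.1 we show that if $1/\alpha+1/d>1/4$, then $n^{-2/\alpha}(S_n-\mathbb ES_n)$ converges to a functional of a Poisson process. The limit depends only on the tail of $\mu$, and has tail index $\alpha/2$.

2. In Section 2.2 we show that this range is exact. If $1/\alpha+1/d\le1/4$, then no centering makes $n^{-2/\alpha}S_n$ tight.

3. In Section 2.3 we show that if $1/\alpha+1/d<1/4$, then $S_n$ is asymptotically normal, with variance $n^{1-4/d+o(1)}$.

Both limit theorems rest on a bound for the influence of one observation which matches the calculation above at every radius, up to an arbitrarily small power of $m$. To prove it we linearise the Monge–Ampère equation, an idea of Caracciolo et al. (2014) which was made rigorous by Ambrosio, Stra and Trevisan (2019), and at the level of displacements by Goldman, Huesmann and Otto (2021). We control the nonlinear term by a compactness argument in the spirit of Avellaneda and Lin (1987), based here on the Jörgens–Calabi–Pogorelov theorem.

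Section 3 gives the application to testing, and Section 4 records what remains open. The longer proofs are in the Appendix.

## 2 Asymptotic results for the empirical measure

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $B_r=B(0,r)$. Suppose that $\mu$ has density $f=e^{-V}$, and assume:

**(A1):** $V$ is smooth on $\mathbb R^d$, and $|\nabla^kV(x)|\le C_k\langle x\rangle^{-k}$ for each $k\ge1$;

**(A2):** for some $\alpha>2$ and every $x\ne0$, we have $t^{d+\alpha}f(tx)\to\rho(x)\in(0,\infty)$ as $t\to\infty$.

By the Arzelà–Ascoli theorem, the convergence in (**A2**) holds locally uniformly, with all derivatives. Hence $f\asymp\langle x\rangle^{-d-\alpha}$, and $x\cdot\nabla V(x)\to d+\alpha$ as $|x|\to\infty$. We put $\nu(dx)=\rho(x)\,dx$ and $a_n=n^{1/\alpha}$. Constants $c,C>0$ may depend on $\mu$ and on fixed exponents.

No symmetry is required. The conditions hold for Student distributions with $\alpha$ degrees of freedom and any non-singular scatter matrix, and for finite mixtures of them. Table 1 shows where the transition occurs.

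| Dimension $d$ | $\le4$ | 5 | 6 | 8 | 12 | 20 |
|---|---|---|---|---|---|---|
| Critical $\alpha$ | $\infty$ | 20 | 12 | 8 | 6 | 5 |

Table 1: The extremes determine the limit below the critical index, and the limit is normal above it.

We recall some facts about optimal transport (Villani (2003)). For a target $\lambda$, there is a unique convex function $u$ with $u(0)=0$ whose gradient $T$ maps $\mu$ to $\lambda$, and this map is optimal. We call $(x,y)$ a *pair* if $y\in\partial u(x)$, and call $|x-y|$ its *length*. With $u^*$ denoting the convex conjugate, put
$$\phi(x)=u(x)-\tfrac12|x|^2,\qquad \psi(y)=\tfrac12|y|^2-u^*(y)=\inf_x\{\phi(x)+\tfrac12|x-y|^2\}.\tag{2.1}$$
The infimum is attained exactly at pairs. We use four consequences.

First, let $\lambda_t=(1-t)\lambda_0+t\lambda_1$, where $\lambda_0$ and $\lambda_1$ are finitely supported. By duality, $2\int\psi_t\,d(\lambda_1-\lambda_0)$ is a subgradient of the convex function $t\mapsto d_2^2(\lambda_t,\mu)$. Thus
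$$d_2^2(\lambda_1,\mu)-d_2^2(\lambda_0,\mu)=2\int_0^1\!\!\int\psi_t\,d(\lambda_1-\lambda_0)\,dt.\tag{2.2}$$

Secondly, let $S_n^i(y)$ be the value of $S_n$ when $X_i$ is replaced by $y$. A set of $\mu$-measure $1/n$ has barycentre of norm at most $Ca_n$. Keeping fixed the sets transported to the observations therefore gives
$$\big|S_n^i(y)-S_n^i(0)-|y|^2\big|\le Ca_n|y|.\tag{2.3}$$

Thirdly, let $(x,y)$ be a pair. By monotonicity, $|Tx'|\ge|y|/2$ almost everywhere on the cone $\{x':(x'-x)\cdot y\ge|x'-x||y|/2\}$. Hence
$$\lambda\{z:|z|\ge|y|/2\}\ge c\langle x\rangle^{-\alpha}.\tag{2.4}$$

Finally, for two convex functions $u$ and $u'$, put $g=\phi-\phi'$ and $G=\psi-\psi'$. The latter is defined wherever one of its terms is finite. By (2.1),
$$G(Tx)\ge g(x)\ge G(T'x),\tag{2.5}$$
and equality on the right implies that $T'x\in\partial u(x)$.

The following estimate, proved in the Appendix, is our main tool.

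**Proposition 1.** *Assume (**A1**) and (**A2**), let $0<\theta<\min(1/2,2/d)$, and put*
$$w_n(y)=\langle y\rangle^2\min\{1,\langle y\rangle/a_n\}^{\alpha\theta},\qquad M_n=\max_i\sup_y\frac{|S_n^i(y)-S_n^i(0)|}{w_n(y)}.$$
*Then $\mathbb P(M_n>M)\le Ce^{-cM}$ for all $n$ and all $M>0$.*

### 2.1 Extremes dominant: non-Gaussian limit

We first define transport from the infinite measure $\nu$. For measures on $\mathbb R^d\setminus\{0\}$ which are finite away from the origin, write $\xi_j\to\xi$ if the integrals of all bounded continuous functions vanishing near $0$ converge. Results like the next one are due to de Valk and Segers (2018) and Reber et al. (2026). The uniqueness argument goes back to McCann (1995).

**Lemma 2.** *Assume (**A1**) and (**A2**). Suppose that $r_j\to\infty$ and that $\xi_j=r_j^\alpha\lambda_j(r_j\,\cdot)\to\xi$. Let $u_j$ be the convex potential for $\lambda_j$. Then $r_j^{-2}u_j(r_j\,\cdot)$ converges locally uniformly to the unique convex function $u_\xi:\mathbb R^d\to[0,\infty)$ such that $u_\xi(0)=0$ and the image of $\nu$ under $\nabla u_\xi$ equals $\xi$ off the origin.*

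*Proof.* By (2.4), the rescaled pairs satisfy $\xi_j\{|z|\ge|y|/2\}\ge c(|x|+1/r_j)^{-\alpha}$. So, uniformly for large $j$, $y$ is bounded when $x$ is bounded and small when $x$ is small. Subsequential limits therefore exist, and have subdifferential $\{0\}$ at the origin. The gradients converge almost everywhere, and the rescaled densities are at most $C|x|^{-d-\alpha}$. Dominated convergence shows that each limit has the required image measure.

Suppose that $u$ and $u'$ both have the stated properties. For $t>0$, let $A=\{g>t\}$ and $E=\{G>t\}$. Then $\nu(A)<\infty$ and $0\notin E$. By (2.5), $T(A)\subset E$ and $T'^{-1}(E)\subset A$, so
$$\nu(A)\le\xi(E)=\nu(T'^{-1}E)\le\nu(A).\tag{2.6}$$
Thus $T'x\in E$ for almost every $x\in A$. Letting $t$ run through the positive rationals gives $G(T'x)=g(x)$, and hence $\nabla g(x)=0$, almost everywhere on $\{g>0\}$. So $\max(g,0)$ is constant, and equals zero. By symmetry, $u=u'$. □

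Let $\Pi$ and $\Pi'$ be independent Poisson processes with intensity $\nu$. For $h>0$, let $\xi_{t,h}$ equal $\Pi$ on $\{|y|\le h\}$ and $t\Pi+(1-t)\Pi'$ elsewhere. Define
$$J_h=\int_0^1\!\!\int_{|y|>h}\{|y|^2-2u^*_{\xi_{t,h}}(y)\}\,(\Pi-\Pi')(dy)\,dt.$$
The proof below shows that this is well defined. In view of (2.2), it is the difference in transport cost caused by exchanging the points outside $B_h$. It makes sense whether or not the costs themselves are finite.

**Theorem 3.** *Assume (**A1**) and (**A2**), and that $1/\alpha+1/d>1/4$. Then $Z=\lim_{h\to0}\mathbb E(J_h\mid\Pi)$ exists in $L_1$, and*
$$n^{1-2/\alpha}\{d_2^2(\hat\mu_n,\mu)-\mathbb Ed_2^2(\hat\mu_n,\mu)\}\xrightarrow{d}Z.$$
*Moreover, $\mathbb P(Z>z)\sim\nu\{|y|>1\}\,z^{-\alpha/2}$ as $z\to\infty$.*

*Proof.* The hypothesis allows us to choose $\theta$ in Proposition 1 so that $\chi=4+2\alpha\theta-\alpha\in(0,4)$. Let $X'$ be an independent sample. Fix $h\in(0,1]$ and put $I=\{i:\max(|X_i|,|X_i'|)>ha_n\}$. Define $X_i''=X_i'$ for $i\in I$ and $X_i''=X_i$ otherwise. Write $S_n'$ and $S_n''$ for the corresponding statistics.

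1. *The inner observations.*

We use the moment form of the Efron–Stein inequality (Boucheron et al. (2005), Theorem 2). If $S$ is a function of independent variables and $S^{(i)}$ is obtained by resampling the $i$th, then for $q\ge2$,
$$\|S-\mathbb ES\|_q\le C_q\Big\|\Big\{\sum_i\mathbb E'(S-S^{(i)})^2\Big\}^{1/2}\Big\|_q,$$
where $\mathbb E'$ averages over the new variable.

Given $I$ and $(X_i')_{i\in I}$, the variables $S_n'$ and $S_n''$ are independent and identically distributed, and we apply the inequality conditionally. For large $n$, the sum in braces is at most
$$CM_n(X')^2\Big\{\sum_iw_n(X_i')^2\mathbb 1_{\{|X_i'|\le ha_n\}}+n\int_{B_{ha_n}}w_n^2\,d\mu\Big\}.$$
The second term in these braces is the mean of the first, and is at most $Ca_n^4h^\chi$. Each summand is at most $Ca_n^4h^4$. Rosenthal's inequality, Cauchy–Schwarz and Proposition 1 give
$$\limsup_n a_n^{-2}\|S_n''-S_n'\|_q\le C_qh^{\chi/2}\qquad\text{for every }q\ge2.\tag{2.7}$$

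2. *The outer observations.*

The point process $\sum_i\delta_{(X_i,X_i')/a_n}$ converges in distribution to the superposition of $\Pi\times\{0\}$ and $\{0\}\times\Pi'$. By Skorokhod's theorem we may suppose that it converges almost surely. Let $u_{n,t}$ be the potential, rescaled by $a_n$, for the mixture of the empirical distributions of $X$ and $X''$ with weights $t$ and $1-t$. Lemma 2 gives $u_{n,t}\to u_{\xi_{t,h}}$.

By (2.2), $a_n^{-2}(S_n-S_n'')$ is the integral over $t$ of a bounded number of terms $\pm\{|y_n|^2-2u_{n,t}^*(y_n)\}$. Each $y_n$ converges either to $0$ or to a point of $\Pi+\Pi'$ outside $B_h$. It is an atom of rescaled mass at least $\min(t,1-t)$, so it belongs to a pair $(x_n,y_n)$ with $|x_n|\le C\min(t,1-t)^{-1/\alpha}$. Limits of pairs are pairs, so
$$u^*_{n,t}(y_n)=x_n\cdot y_n-u_{n,t}(x_n)\to u_{\xi_{t,h}}^*(\lim y_n).$$
This limit vanishes when $y_n\to0$. The $u_{n,t}$ have a common Lipschitz constant, because the rescaled samples stay bounded. Dominated convergence therefore gives $a_n^{-2}(S_n-S_n'')\to J_h$.

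3. *Identification of the limit.*

Put $Z_n=a_n^{-2}(S_n-\mathbb ES_n)$. When $h=1$, (2.3) gives $|S_n-S_n''|\le C\sum_{i\in I}\max(|X_i|,|X_i'|)^2$. Together with (2.7), this shows that $(Z_n)$ is bounded in $L_q$ for $1<q<\alpha/2$.

Let $(\Pi,Z)$ be a subsequential limit of $(\sum_i\delta_{X_i/a_n},Z_n)$, and let $(\Pi',Z')$ be the corresponding independent copy. Then $\mathbb EZ'=0$, and Steps 1 and 2 give $\|Z-Z'-J_h\|_q\le C_qh^{\chi/2}$. Conditioning on $(\Pi,Z)$ yields
$$\|Z-\mathbb E(J_h\mid\Pi)\|_q\le C_qh^{\chi/2}\qquad\text{for every }q\ge2.\tag{2.8}$$
This identifies $Z$ and proves the convergence.

Finally, by (2.3), $J_1$ differs from $\int_{|y|>1}|y|^2\,d(\Pi-\Pi')$ by at most $C\int_{|y|>1}|y|\,d(\Pi+\Pi')$. So (2.8) shows that $Z-\int_{|y|>1}|y|^2\,d\Pi$ has moments of every order below $\alpha$. The integral is a compound Poisson variable with the stated tail, and hence $Z$ has that tail too. □

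### 2.2 On and beyond the critical curve: larger scaling required

If $1/\alpha+1/d\le1/4$, then necessarily $d\ge5$ and $\alpha>4$. We use the coupling method of Chatterjee (2019).

**Theorem 4.** *Assume (**A1**) and (**A2**), and that $1/\alpha+1/d\le1/4$. Let $\sigma_n=n^{1/2-2/d}$ if the inequality is strict, and $\sigma_n=n^{1/2-2/d}(\log n)^{1/2}$ otherwise. Then, for some $c>0$,*
$$\limsup_n\sup_{b\in\mathbb R}\mathbb P(|S_n-b|\le c\sigma_n)\le3/4.$$
*In particular, $n^{-2/\alpha}(S_n-b_n)$ is not tight for any sequence $(b_n)$.*

*Proof.* Take $P=2$ in the strict case. In the critical case take $P=n^\epsilon$, where $0<\alpha\epsilon<1/2-2/d$. Let $\zeta$ be the radial function with $\zeta(0)=0$, $\nabla\zeta(0)=0$ and second radial derivative $\Lambda(x)=\{1+\min(|x|,P)\}^{\alpha/2}$. All the eigenvalues of $\nabla^2\zeta$ are of order $\Lambda$. Put
$$H(x)=x-t\nabla\zeta(x),\qquad t=t_0(n\log P)^{-1/2}.$$

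For large $n$, $H$ is a diffeomorphism. By (**A1**), the density of $H(X_1)$ relative to $\mu$ is $1+O(t\Lambda(x))$ at the point $H(x)$. The squared Hellinger distance between the two laws is thus at most $Ct^2\int\Lambda^2\,d\mu\le Ct_0^2/n$. We fix $t_0$ so small that the laws of $(X_i)$ and $(H(X_i))$ are within $1/4$ in total variation.

Let $\tilde S_n$ be the statistic for $(H(X_i))$, and put $Q(x,y)=\zeta(x)-\zeta(y)-\nabla\zeta(y)\cdot(x-y)\ge0$. Using the map $H\circ T$, where $T$ is optimal for $\hat\mu_n$, we obtain
$$\tilde S_n\le S_n-2tn\int Q(x,Tx)\,d\mu-2tn\int\zeta\,d(\hat\mu_n-\mu)+t^2\sum_i|\nabla\zeta(X_i)|^2.$$
Since $\alpha>4$, the last two terms are $O_p(P^\alpha)=o_p(\sigma_n)$.

For $|x|\le P$ we have $Q(x,y)\ge c\langle x\rangle^{\alpha/2}\min(|x-y|,\langle x\rangle)^2$. With probability tending to one, for every dyadic $r\in[1,P/2]$ at most $Cnr^{-\alpha}$ observations lie outside $B_{r/2}$. At least half the volume of $B_{2r}\setminus B_r$ is then at distance $cr(nr^{-\alpha})^{-1/d}$ or more from the sample. This shell contributes at least
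$$cn^{1-2/d}r^{2\alpha(1/\alpha+1/d-1/4)}$$
to $n\int Q\,d\mu$. Summing over $r$ shows that $\mathbb P(\tilde S_n\le S_n-3c\sigma_n)\to1$ for some $c>0$.

For any interval $J$ of length $2c\sigma_n$, it follows that $\mathbb P(S_n\in J)+\mathbb P(\tilde S_n\in J)\le1+o(1)$. These two probabilities differ by at most $1/4$, which proves the first claim. The second follows because $\sigma_n/n^{2/\alpha}\to\infty$. □

### 2.3 Central observations dominant: Gaussian limit

**Theorem 5.** *Assume (**A1**) and (**A2**), and that $1/\alpha+1/d<1/4$. Then, for large $n$,*
$$cn^{-1-4/d}\le\operatorname{Var}d_2^2(\hat\mu_n,\mu)\le n^{-1-4/d+o(1)},$$
*and*
$$\frac{d_2^2(\hat\mu_n,\mu)-\mathbb Ed_2^2(\hat\mu_n,\mu)}{\{\operatorname{Var}d_2^2(\hat\mu_n,\mu)\}^{1/2}}\xrightarrow{d}N(0,1).$$

The proof is in the Appendix. Like that of Feng (2026) on the torus, it ends with the martingale central limit theorem. Its main step shows that moving one observation changes the potential, locally in $L_1$, by at most $n^{-1/2-2/d-c}$.

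## 3 Application to goodness-of-fit tests

Suppose that $\mu$ is standardised to have mean zero and $\int|x|^2\,d\mu=1$. Let $\mu_{a,\sigma}$ be the law of $a+\sigma X$, where $X\sim\mu$. Consider the null hypothesis $H_0$ that the sample comes from $\mu_{a,\sigma}$ for some $a\in\mathbb R^d$ and $\sigma>0$. The multivariate form of the statistic studied by Samworth and Johnson (2005) is
$$R_n=\frac{\inf_{a,\sigma}d_2^2(\hat\mu_n,\mu_{a,\sigma})}{n^{-1}\sum_i|X_i-\bar X_n|^2}.$$
Its null distribution does not depend on $(a,\sigma)$. Related multivariate tests, calibrated by simulation, were proposed by Hallin, Mordant and Segers (2021).

**Corollary 6.** *Assume the conditions of Theorem 3, and let $e_n=\mathbb Ed_2^2(\hat\mu_n,\mu)$, computed for a sample from $\mu$. Then, under $H_0$,*
$$n^{1-2/\alpha}\big(R_n-e_n+\tfrac14e_n^2\big)\xrightarrow{d}Z.$$

In dimensions up to four, this applies to the location-scale family of every Student distribution with finite variance. The proof is in the Appendix.

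## 4 Concluding remarks

On the line, every regularly varying tail with index $\alpha>2$ is heavy enough to determine the limit law. For densities satisfying (**A1**) and (**A2**), we have shown that this remains true up to dimension four, and that in higher dimensions it is true exactly when $\alpha<4d/(d-4)$.

Two questions are left open. On the critical curve we expect a normal limit with the scaling of Theorem 4, by analogy with the third regime of Samworth and Johnson (2005), but we have proved only the lower bound. In Theorem 5, the variance is determined only up to a factor $n^{o(1)}$.

## A Appendix

Conditions (**A1**) and (**A2**) are assumed throughout. Let $L=\Delta-\nabla V\cdot\nabla$. Write $\operatorname{av}_B$ for the Lebesgue average over $B$, and put $\|v\|_{1,r}=\operatorname{av}_{B_r}|v|$ and $\|v\|_{\infty,r}=\sup_{B_r}|v|$.

Fix a smooth radial probability density $\eta$ supported in $B_{1/\sqrt d}$. Let $\kappa\ge0$ be the compactly supported function with $\nabla\kappa(x)=-x\eta(x)$. For a kernel $\omega$, write $\omega_s=s^{-d}\omega(\cdot/s)$, so that $\partial_s\eta_s=s\Delta\kappa_s$. Below, $\omega$ denotes $\kappa$ or one of its first partial derivatives. For locally Lipschitz $v$, define
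$$[v](x)=\int_0^{\langle x\rangle/4}s\,|Lv*\kappa_s(x)|\,ds.$$
For $s\le\langle x\rangle/4$, integration by parts gives
$$|Lv*\omega_s(x)|\le\frac Cs\operatorname{av}_{B(x,s)}|\nabla v|,\qquad|(\Delta v-Lv)*\omega_s(x)|\le\frac C{s\langle x\rangle}\operatorname{av}_{B(x,s)}|v|.\tag{A.1}$$

We need two lemmas. The first says that differences of potentials nearly solve a linear equation.

**Lemma 7.** *Let $g=\phi-\phi'$ for two targets $\lambda$ and $\lambda'$. Suppose that $D\le s\le\langle x\rangle/4$, and that for both targets every pair with an endpoint in $B(x,2s)$ has length at most $D$. Then, with $\zeta=\omega_s(x-\cdot)/f$,*
$$|Lg*\omega_s(x)|\le\Big|\int\zeta\,d(\lambda-\lambda')\Big|+\frac{CD}{s^2}\operatorname{av}_{B(x,2s)}|\nabla g|.$$

*Proof.* We have $Lg*\omega_s(x)=-\int\nabla\zeta\cdot\nabla g\,d\mu$ and $\int\zeta\,d(\lambda-\lambda')=\int(\zeta\circ T-\zeta\circ T')\,d\mu$. The function $\zeta\circ T-\zeta\circ T'-\nabla\zeta\cdot\nabla g$ vanishes outside $B(x,2s)$. Since $T-T'=\nabla g$, its modulus is at most $D|\nabla g|\sup|\nabla^2\zeta|$. Finally, $|\nabla^2\zeta|\le Cs^{-d-2}/f(x)$, and $f\le Cf(x)$ on $B(x,2s)$. □

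**Lemma 8.** *Let $0<\gamma<2+\alpha$ and $p\in\{1,\infty\}$. For all $R\ge1$ and all locally Lipschitz $v$ with $\operatorname{av}_{B_1}v=0$,*
$$\sup_{1\le r\le R}\frac{\|v\|_{p,r}}{r^\gamma}\le C\sup_{1\le r\le R}\frac{\|[v]\|_{p,r}}{r^\gamma}+C\frac{\|v\|_{p,R}}{R^\gamma}.$$

*Proof.* Otherwise there are $v_j$ and $R_j$ for which the left-hand side equals one, and is attained at $r_j$, while both quantities on the right tend to zero. Then $R_j/r_j\to\infty$. By (A.1), for $s\le\langle x\rangle/4$,
$$|v-v*\eta_s|(x)\le[v](x)+\frac C{\langle x\rangle}\int_0^s\operatorname{av}_{B(x,t)}|v|\,dt.\tag{A.2}$$

Suppose first that $r_j\to\infty$, and put $\tilde v_j=r_j^{-\gamma}v_j(r_j\,\cdot)$. On each compact subset of $\mathbb R^d\setminus\{0\}$, these functions are bounded in $L_p$, and (A.2) bounds the norm of $\tilde v_j-\tilde v_j*\eta_s$ by $o(1)+Cs$. So a subsequence converges locally in $L_p$ to some $v$. This limit is non-zero, since $\|\tilde v_j\|_{p,1}=1$ and, for each $r>0$, eventually $\|\tilde v_j\|_{p,r}\le r^\gamma$.

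Put $L_\infty=\Delta+\nabla\log\rho\cdot\nabla$. Fatou's lemma gives $L_\infty v*\kappa_s(x)=0$ for $s<|x|/4$, so $L_\infty v=0$ off the origin. Interior elliptic estimates give $|v|\le C|x|^\gamma$. By the homogeneity of $\rho$,
$$L_\infty|x|^a=a(a-2-\alpha)|x|^{a-2}.$$
Take $0<a<\gamma<a'<2+\alpha$. The maximum principle yields $|v|\le\epsilon(|x|^a+|x|^{a'})$ for every $\epsilon>0$, a contradiction.

If instead $(r_j)$ has a bounded subsequence, the same argument without rescaling gives a non-zero $v$ on $\mathbb R^d$ with $Lv=0$, $\operatorname{av}_{B_1}v=0$ and $|v|\le C\langle x\rangle^\gamma$. Now $L|x|^{a'}<0$ outside some closed ball $B$, so $v\le\max_Bv+\epsilon|x|^{a'}$ for every $\epsilon>0$. Thus $v$ attains its supremum, and is constant by the strong maximum principle. This is again a contradiction. □

Now fix $\theta$ as in Proposition 1. Choose $\theta'$ and $\epsilon$ with
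$$\theta<\theta'<\min(2\theta,1/2,2/d),\qquad0<\epsilon<\tfrac12-\theta'\max(1,d/4).$$

**Definition 2.** *Let $N\ge1$, $R_0=N^{1/\alpha}$ and $m(x)=N\langle x\rangle^{-\alpha}$. A finitely supported distribution $\lambda$ is $N$-regular if:*

*(i) $\lambda\{|z|\ge r\}\le2\mu\{|z|\ge r\}$ for all $r\le R_0$;*

*(ii) $|\lambda(B)-\mu(B)|\le m(x)^\epsilon\{(\mu(B)/N)^{1/2}+1/N\}$ whenever $\langle x\rangle\le R_0$ and $B\subset B(x,\langle x\rangle/2)$ is a box with sides parallel to the axes.*

**Proposition 9.** *There are $c,C>0$, independent of $N$ and $\lambda$, with the following property. If $\lambda$ is $N$-regular, then every pair with $\min(\langle x\rangle,\langle y\rangle)\le cR_0$ satisfies $C^{-1}\le\langle x\rangle/\langle y\rangle\le C$ and*
$$|x-y|^2+|\phi(x)|\le C\langle x\rangle^2(\langle x\rangle/R_0)^{\alpha\theta}.$$

*Proof.*

1. *A crude bound.*

If $\langle x\rangle\le cR_0$, then (2.4) and (i) give $\langle y\rangle\le C\langle x\rangle$. If $\langle y\rangle\le cR_0$, consider the cone $\{y':(y'-y)\cdot x\ge|y'-y||x|/2\}$ without its vertex. It contains a cube inside $B(y,\langle y\rangle/2)$ with side of order $\langle y\rangle$, so by (ii) its $\lambda$-measure is at least $c\langle y\rangle^{-\alpha}$. By monotonicity its preimage lies outside $B_{|x|/2}$, whence $\langle x\rangle\le C\langle y\rangle$. Thus $\langle x\rangle\asymp\langle y\rangle$ whenever $\min(\langle x\rangle,\langle y\rangle)\le c_1R_0$, for some $c_1>0$.

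Fix $c_2$ sufficiently small compared with $c_1$. Let $R_*$ be the largest number in $(0,c_2R_0]$ such that all pairs with $\langle x\rangle\le c_1R_0$ satisfy
$$|x-y|\le\langle x\rangle\beta(x),\qquad\text{where }\beta(x)=(\langle x\rangle/R_*)^{\alpha\theta'/2}.\tag{A.3}$$

2. *A bound for the potential in terms of $R_*$.*

Suppose that $R_*\ge1$ and $|x|\le R_*$, and put $D=\langle x\rangle\beta(x)$. By Step 1 and (A.3), pairs with an endpoint in $B(x,\langle x\rangle/2)$ have length at most $CD$. We claim that
$$|L\phi*\omega_s(x)|\le C\min(D/s,D^2/s^2),\qquad0<s\le\langle x\rangle/4.\tag{A.4}$$
For $s\le CD$ this follows from (A.1). For larger $s$ we apply Lemma 7 with $\lambda'=\mu$ and $\phi'=0$. Write $\zeta$ as the integral of $\partial_1\cdots\partial_d\zeta$ against indicators of boxes in $B(x,s)$. With $t=s/\langle x\rangle\ge\beta\ge m^{-\theta'/2}$, condition (ii) gives
$$\Big|\int\zeta\,d(\lambda-\mu)\Big|\le Cm^\epsilon(mt^d)^{-1/2}\le Cm^{-\theta'}t^{-2}\le CD^2/s^2,$$
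by the choice of $\epsilon$. This proves (A.4).

It follows that $[\phi](x)\le CD^2\log(2+1/\beta)\le C\langle x\rangle^{2+\alpha\theta}R_*^{-\alpha\theta}$. Also, $|\phi|\le CR_*^2$ on $B_{R_*}$. Apply Lemma 8 to $\phi-\operatorname{av}_{B_1}\phi$, with $p=\infty$, $\gamma=2+\alpha\theta$ and $R=R_*$. Since $\phi(0)=0$, we obtain
$$|\phi(x)|\le C\langle x\rangle^2(\langle x\rangle/R_*)^{\alpha\theta}=C\langle x\rangle^2\beta(x)^q,\qquad|x|\le R_*,\tag{A.5}$$
where $q=2\theta/\theta'>1$. It now suffices to show that $R_*\ge cR_0$.

3. *An extremal pair.*

Suppose that $R_*/R_0\to0$ along a sequence of regular targets. Equality then holds in (A.3) for some pair $(x_0,y_0)$. Step 1 gives $\beta(x_0)\le C$, so $\langle x_0\rangle\le CR_*$ and $m(x_0)\to\infty$.

We claim that $\beta(x_0)\to0$. If $\langle x_0\rangle\to\infty$, then by (i) and (ii) the targets rescaled by $\langle x_0\rangle$ converge to $\nu$. By Lemma 2 the rescaled potentials converge to $|x|^2/2$, and the claim follows. If $\langle x_0\rangle$ stays bounded, the targets converge weakly to $\mu$. The potentials are locally equi-Lipschitz by Step 1, and converge to $|x|^2/2$ by uniqueness. So the claim holds in either case. In particular $\langle x_0\rangle=o(R_*)$, and Step 2 applies near $x_0$.

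Put $\beta=\beta(x_0)$ and $D=|x_0-y_0|=\langle x_0\rangle\beta$. Since $\partial_s\partial_j(\phi*\eta_s)=\Delta\phi*(\partial_j\kappa)_s$, the bounds (A.1), (A.4) and (A.5) give
$$|\partial_s\nabla(\phi*\eta_s)(x_0)|\le CD^2/s^2+C\langle x_0\rangle\beta^q/s.$$
At $s=\langle x_0\rangle/4$, (A.5) gives $|\nabla(\phi*\eta_s)(x_0)|\le C\langle x_0\rangle\beta^q$. Integrating, we find for each fixed $K\ge1$ that
$$D^{-1}|\nabla(\phi*\eta_{KD})(x_0)|\le C/K+C\beta^{q-1}\log(1/\beta)=C/K+o(1).\tag{A.6}$$

4. *Blow-up at the length of the extremal pair.*

Consider the convex functions
$$\tilde u(z)=\tfrac12|z|^2+D^{-2}\{\phi(x_0+Dz)-\phi(x_0)\}.$$
By (A.3), a subsequence converges locally uniformly to a convex function $U$ with $|\nabla U(z)-z|\le1$. Moreover, $\partial U(0)$ contains a unit vector.

The ratio $f(x_0+Dz)/f(x_0)$ tends to one locally uniformly. By (ii), the relative discrepancy between $\lambda$ and $\mu$ on boxes of scale $D$ near $x_0$ is $O\{m^\epsilon(m\beta^d)^{-1/2}\}$, which tends to zero. Pairs ending in these boxes have length at most $CD$. Hence $\nabla U$ preserves Lebesgue measure. The vectors which are subgradients at two different points form a null set, so $|\partial U(E)|=|E|$ for every Borel set $E$. That is, $\det\nabla^2U=1$ on $\mathbb R^d$ in the sense of Alexandrov.

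The Jörgens–Calabi–Pogorelov theorem, in its form for weak solutions, states that every such convex function is a quadratic polynomial (Caffarelli and Li (2003); Figalli (2017), Chapter 4). As $\nabla U(z)-z$ is bounded, it is a constant vector, necessarily of length one. So the left-hand side of (A.6) tends to one for every $K$. This is a contradiction when $K$ is large. □

*Proof of Proposition 1.*
Let $M_0\le M\le n$, where $M_0$ is a large constant, and put $N=n/M$. We first show that, with probability at least $1-Ce^{-cM}$,
$$\text{every finitely supported }\lambda\text{ with }\sup_B|\lambda(B)-\hat\mu_n(B)|\le1/n\text{ is }N\text{-regular.}\tag{A.7}$$
For (i), apply Chernoff's bound at radii along which $\mu\{|z|\ge r\}$ is geometric with ratio close to one. The smallest expected count is at least $cM$.

For (ii), fix a dyadic $r\le R_0$ and put $m=Nr^{-\alpha}$. Consider the boxes belonging to points with $r\le\langle x\rangle<2r$. Each lies between two boxes from a grid of mesh $cr/m$, whose $\mu$-measures differ by a small multiple of $1/N$. There are at most $Cm^{2d}$ grid boxes. By Bernstein's inequality, the count in such a box $B$ deviates from its mean by more than $cm^\epsilon\{(Mn\mu(B))^{1/2}+M\}$ with probability at most $2e^{-c'Mm^\epsilon}$. Summing over boxes and over $r$ gives (A.7), since a further error of $1/n=1/(MN)$ is absorbed when $M_0$ is large.

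Suppose that (A.7) holds. If $\langle y\rangle\le cR_0$, apply (2.2) to the move of the $i$th observation from $0$ to $y$. Every intermediate target is regular, and has atoms at $0$ and $y$. So (2.1) and Proposition 9 give
$$|S_n^i(y)-S_n^i(0)|\le C\langle y\rangle^2(\langle y\rangle/R_0)^{\alpha\theta}\le CM^\theta w_n(y).$$
If $\langle y\rangle>cR_0=ca_nM^{-1/\alpha}$, then (2.3) gives the bound $CM^{1/\alpha+\theta}w_n(y)$. The latter argument covers all $y$ when $M>n$. Since $1/\alpha+\theta<1$, the result follows. □

*Proof of Theorem 5.*
Put $\ell=n^{-1/d}$. In this proof, constants which appear in exponents depend only on $d$ and $\alpha$. Given $\epsilon_n\to0$, let
$$R=n^{(1-d\epsilon_n)/\alpha},\qquad D_r=n^{\epsilon_n}\ell r^{1+\alpha/d},$$
so that $\ell\le D_r\le r$ for $1\le r\le R$. Call a target *good* if, for every such $r$, all pairs with an endpoint in $B_{10r}$ have length at most $D_r$, and $|\phi|\le D_r^2/2$ on $B_{10r}$.

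Apply Proposition 9 and (A.7) with $M$ a small power of $n$ and $\theta$ close to $2/d$. If $\epsilon_n\to0$ slowly enough, we obtain a Borel set $\mathcal G\subset(\mathbb R^d)^{n-1}$ whose complement has probability smaller than any power of $1/n$, with the following property. For all $\mathbf x\in\mathcal G$ and all finitely supported distributions $\pi$, the target $n^{-1}(\sum_i\delta_{x_i}+\pi)$ is good.

In Steps 1–3, $\lambda$ and $\lambda'$ are good targets which differ by the movement of mass at most $1/n$, and $g$ and $G$ are as in (2.5).

1. *An energy inequality.*

Fix $r\in[1,R]$, $k\in\mathbb R$ and $0<\tau\le D_r^2$. Put
$$b=G\circ T-g\ge0,\qquad e=\min(b,\tau)\mathbb 1_{\{|g-k|\le\tau\}}.$$
Let $\bar G$ be $G$ truncated to $[k-\tau,k+2\tau]$. By (2.5), $e\le\bar G\circ T-\bar G\circ T'$, so
$$\int e\,d\mu\le\int\bar G\,d(\lambda-\lambda')\le3\tau/n.\tag{A.8}$$

We next use convexity, as in the stability estimates of Carlier, Delalande and Mérigot (2024). Since $b(x)=u'(x)+u'^*(Tx)-x\cdot Tx$, we have $u'(x+z)\ge u'(x)+z\cdot Tx-b(x)$ for every $z$. Take $z$ of length $t\le D_r$ in the direction of $\nabla g(x)$. The function $z\mapsto u'(x+z)-u'(x)-z\cdot T'x$ is convex and non-negative, so its supremum on $B_t$ is at most a constant times its average on $B_{2t}$. Therefore
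$$t|\nabla g(x)|\le b(x)+C\{\operatorname{av}_{B(x,2t)}u'-u'(x)\}.$$

Let $B$ be a ball with centre in $B_{2r}$ and radius in $[D_r,r]$. The integral over $B$ of the term in braces is at most $Ct^2$ times the mass which the positive measure $\Delta u'$ gives to the concentric ball $3B$. That mass is at most $C|B|$, because $|\nabla\phi'|\le D_r$. Choose $t=(\operatorname{av}_Be)^{1/2}$, and use the bound $|\nabla g|\le2D_r$ where $b>\tau$. This gives
$$\operatorname{av}_B\big(|\nabla g|\mathbb 1_{\{|g-k|\le\tau\}}\big)\le C(\operatorname{av}_Be)^{1/2}+CD_r\tau^{-1}\operatorname{av}_Be.\tag{A.9}$$

2. *The set on which $g$ is far from constant.*

Let $0<\tau\le\ell^2$ and $H=r\ell^2/\tau$. We claim that, for some $k$,
$$\{x\in B_r:|g(x)-k|>\tau\}\text{ can be covered by }n^{o(1)}H^C\text{ balls of radius }\ell.\tag{A.10}$$
Put $s=D_r$, $\bar g(x)=\operatorname{av}_{B(x,s)}g$ and $A(x)=\operatorname{av}_{B(x,s)}|\nabla g|$. Apply (A.8) and (A.9) with centre $0$ and level $s^2$, for which the indicator equals one on $B_{10r}$. This gives
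$$\int_{B_{2r}}A^2\le Cr^{d+\alpha}s^2/n\le n^{o(1)}r^C\ell^{d+2}.$$
Since $|\nabla\bar g|\le A$, the Sobolev–Poincaré inequality with exponent $2d/(d-2)$ provides $k$ such that $\{|\bar g-k|>\tau/4\}\cap B_{2r}$ has volume at most $n^{o(1)}H^C\ell^d$.

Now suppose that $x\in B_r$ and $|g(x)-k|>\tau$, and that $x'\in B(x,\ell/2)$ has $|\bar g(x')-k|\le\tau/4$. As $g$ is $2s$-Lipschitz, $|g-\bar g(x')|\ge\tau/2$ on $B(x,\tau/(8s))\subset B(x',s)$. The Poincaré inequality gives $sA(x')\ge c\tau(\tau/s^2)^d$. By the bound on $\int A^2$, such points $x'$ also occupy volume at most $n^{o(1)}H^C\ell^d$. So the $\ell/2$-neighbourhood of the set in (A.10) has at most this volume, and the claim follows.

3. *An $L_1$ bound for $g$.*

By (A.8) and (A.9) with $B=B_r$,
$$\operatorname{av}_{B_r}\big(|\nabla g|\mathbb 1_{\{|g-k|\le\tau\}}\big)\le C(r^\alpha\tau/n)^{1/2}+CD_rr^\alpha/n.$$
Taking $k=0$ and $\tau=D_r^2$ gives $\|\nabla g\|_{1,r}\le CD_r(r^\alpha/n)^{1/2}$. For $r\le n^c$, with $c$ small, take instead $\tau=\ell^2n^{-c}$ and the value of $k$ in (A.10). The exceptional set contributes at most $D_rn^{-1+Cc}$, so the bound improves by a factor $n^{-c/2}$.

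Since $d\ge5$, we may fix $\gamma$ with $2+2\alpha/d+\alpha/2<\gamma<2+\alpha$. The two bounds together show that, for some $c'>0$ and all $1\le r\le R$,
$$D_r\|\nabla g\|_{1,r}\le C\ell^2n^{-1/2-c'}r^\gamma.$$
For $r\le R/2$, use (A.1) when $s\le D_r$ and Lemma 7 when $s>D_r$. Fubini's theorem gives
$$\|[g]\|_{1,r}\le CD_r(\log n)\|\nabla g\|_{1,2r}+Cr^{2+\alpha}/n.$$
Both $r^{2+\alpha-\gamma}/n$ and $R^{-\gamma}\sup_{B_R}|g|$ are at most $n^{(2-\gamma)/\alpha+o(1)}$, and $(2-\gamma)/\alpha<-1/2-2/d$. Lemma 8 with $p=1$ therefore gives $c_0\in(0,1/2)$ such that
$$\|g-\operatorname{av}_{B_1}g\|_{1,r}\le C\ell^2n^{-1/2-c_0}r^\gamma,\qquad1\le r\le R/2.\tag{A.11}$$

4. *Localisation of the increments.*

For $\mathbf x\in(\mathbb R^d)^{n-1}$, let $\Psi(y,y';\mathbf x)$ be the value of $S_n$ at the sample $(y,\mathbf x)$ minus its value at $(y',\mathbf x)$. Let $\phi_{\mathbf x}$ be the potential for the sample $(0,\mathbf x)$. Fix a small $\delta>0$, and put
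$$P=n^\delta,\qquad\tau=\ell^2n^{-\delta},\qquad s=D_P,\qquad s_1=\ell n^{C_1\delta},$$
where $C_1$ is large and does not depend on $\delta$. For $y,y'\in B_P$, let $W=B(y,s_1)\cup B(y',s_1)$. We claim that if $\mathbf x,\mathbf x'\in\mathcal G$ have the same points in $W$, then
$$|\Psi(y,y';\mathbf x)-\Psi(y,y';\mathbf x')|\le8\tau+4\inf_k\sup_W|\phi_{\mathbf x}-\phi_{\mathbf x'}-k|.\tag{A.12}$$

Fix $t\in(0,1)$. Let $\lambda$ and $\lambda'$ now be the targets formed from $\mathbf x$ and $\mathbf x'$ with $\pi=t\delta_y+(1-t)\delta_{y'}$, and define $g$ and $G$ accordingly. By (A.10), each of $\phi-\phi_{\mathbf x}$ and $\phi'-\phi_{\mathbf x'}$ is within $\tau$ of a constant on $B_{2P}$, outside $n^{C\delta}$ balls of radius $\ell$. If $C_1$ is large, some annulus $\{a\le|x-y|\le a+3s\}\subset B(y,s_1)$ with $a>s$ avoids all these balls. The same is true around $y'$. On the two annuli, $g$ takes values in a common interval $[k_-,k_+]$ of length
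$$4\tau+2\inf_k\sup_W|\phi_{\mathbf x}-\phi_{\mathbf x'}-k|.$$

These bounds persist inside the annuli. Indeed, for $k>k_+$, put $A=\{g>k\}\cap B(y,a)$ and $E=\{G>k\}\cap B(y,a+s)$. Then $T(A)\subset E$, $T'^{-1}(E)\subset A$ and $\lambda(E)=\lambda'(E)$. The argument following (2.6) shows that $\max(g,k_+)$ is constant on $B(y,a)$, so $g\le k_+$ there. The lower bound is symmetric.

Since $y$ and $y'$ are atoms of both targets, (2.5) now places $G(y)$ and $G(y')$ in $[k_-,k_+]$. Integrating over $t$ in (2.2) proves (A.12).

The function $\phi_{\mathbf x}-\phi_{\mathbf x'}$ is $2s$-Lipschitz on $W$. So the supremum in (A.12) is at most $\tau+C(s/\tau)^d\int_W|\phi_{\mathbf x}-\phi_{\mathbf x'}-k|$. Also, $|\Psi|\le4s^2$ on $\mathcal G$, by (2.1) and (2.2). Hence, for all $\mathbf x,\mathbf x'\in\mathcal G$, the left-hand side of (A.12) is at most $12\tau+\Gamma_{y,y'}(\mathbf x,\mathbf x')$, where $\Gamma_{y,y'}$ is the pseudometric
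$$\Gamma_{y,y'}(\mathbf x,\mathbf x')=n^{1+C\delta}\inf_k\int_W|\phi_{\mathbf x}-\phi_{\mathbf x'}-k|+8s^2\,\mathbb 1_{\{\mathbf x,\mathbf x'\text{ have different points in }W\}}.$$
For $y,y'\in B_P$ and $\mathbf x\in\mathcal G$, define
$$\tilde\Psi(y,y';\mathbf x)=\inf_{\mathbf x'\in\mathcal G}\{\Psi(y,y';\mathbf x')+\Gamma_{y,y'}(\mathbf x,\mathbf x')\},$$
and put $\tilde\Psi=0$ otherwise. This function is universally measurable and bounded by $4s^2$. On $B_P^2\times\mathcal G$, it is within $12\tau$ of $\Psi$ and is 1-Lipschitz with respect to $\Gamma_{y,y'}$. If $\mathbf x,\mathbf x'\in\mathcal G$ differ in one coordinate, then (A.11), Fubini's theorem and the bound $|W|\le n^{-1+C\delta}$ give
$$\iint|\tilde\Psi(y,y';\mathbf x)-\tilde\Psi(y,y';\mathbf x')|\,d\mu(y)\,d\mu(y')\le\ell^2n^{-1/2-c_0+C\delta}.\tag{A.13}$$

5. *Conclusion of the proof.*

Since $1/\alpha+1/d<1/4$, there is $q>2$ with $q(2+2\alpha/d)<\alpha$. Take norms with all the arguments of $\Psi$ drawn independently from $\mu$. As $w_n(y)\le n^{-\theta}\langle y\rangle^{2+2\alpha/d}$ for every $\theta<2/d$, Proposition 1 gives $\|\Psi\|_q\le\ell^2n^{o(1)}$. The complement of $B_P^2\times\mathcal G$ has probability $O(n^{-\alpha\delta})$. By Hölder's inequality, $\|\Psi-\tilde\Psi\|_2\le\ell^2n^{-c\delta}$ for large $n$.

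Write $S_n-\mathbb ES_n=\sum_jY_j$, where the $Y_j$ are the martingale differences for $\mathcal F_j=\sigma(X_1,\dots,X_j)$. Then $\|Y_j\|_q\le\|\Psi\|_q$, and
$$v_j=\mathbb E(Y_j^2\mid\mathcal F_{j-1})=\tfrac12\iint\big[\mathbb E\{\Psi(y,y';(X_i)_{i\ne j})\mid\mathcal F_{j-1}\}\big]^2\,d\mu(y)\,d\mu(y').$$
Together with Theorem 4, this gives $cn\ell^4\le\operatorname{Var}S_n\le n^{1+o(1)}\ell^4$, which is the variance claim. It also gives Lyapunov's condition,
$$\sum_j\mathbb E|Y_j|^q=o\{(\operatorname{Var}S_n)^{q/2}\}.$$

Define $\tilde v_j$ in the same way from $\tilde\Psi$. By Cauchy–Schwarz, $\mathbb E|v_j-\tilde v_j|\le\ell^4n^{-c\delta+o(1)}$. By the Efron–Stein inequality, (A.13) and the bound $|\tilde\Psi|\le4s^2$,
$$\operatorname{Var}\tilde v_j\le\ell^8n^{-2c_0+C\delta},$$
the complement of $\mathcal G$ making a negligible contribution. Choose $\delta$ so small that this exponent is negative. Then $\mathbb E|v_j-\mathbb Ev_j|=o(\ell^4)$ uniformly in $j$, so $\sum_jv_j/\operatorname{Var}S_n\to1$ in probability.

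This convergence and Lyapunov's condition are sufficient for the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1 and the remarks following it), which completes the proof. □

*Proof of Corollary 6.*
By invariance we may sample from $\mu$. Put $m_n=n^{-1}\sum|X_i|^2$. The largest value of $\mathbb E(X\cdot Y)$ over couplings of $\mu$ and $\hat\mu_n$ is $(m_n+1-S_n/n)/2$. Minimising over $a$ and $\sigma$ therefore gives
$$(m_n-|\bar X_n|^2)R_n=S_n/n-|\bar X_n|^2-\tfrac14(m_n-1-S_n/n)^2.\tag{A.14}$$
Let $t_n=n^{2/\alpha-1}$ and $t_n'=t_n+n^{-1/2}\log n$. We have $|\bar X_n|^2=O_p(1/n)$ and $m_n-1=O_p(t_n')$, while $S_n/n-e_n=O_p(t_n)$ by Theorem 3.

Theorem 1 of Fournier and Guillin (2015) gives $e_n=O(n^{-\theta}+n^\epsilon t_n)$ for all $\theta<\min(1/2,2/d)$ and $\epsilon>0$. By hypothesis we may choose $\theta$ with $\theta+2/\alpha>1/2$. Then $e_nt_n'$ and $(t_n')^2$ are both $o(t_n)$. So (A.14) becomes
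$$R_n=S_n/n-\tfrac14e_n^2+o_p(t_n),$$
and the result follows from Theorem 3. □
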